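\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the condition number bound of adaptive BDDC for mortar discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The condition number bound of Peng, Shu and Wang for adaptive balancing domain decomposition by
constraints (BDDC) is given a short, self-contained proof. As in their work, the system solved is the
Lagrange multiplier system of a two-dimensional mortar discretization, each unknown is shared by two
subdomains, and the local stiffness matrices and Schur complements are positive definite.
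Two substitutions in the equation of the preconditioner, together with Pythagoras' theorem, express
each eigenvalue other than one as an exact quotient of energies. This replaces both the abstract BDDC
eigenvalue lemma and the passage from the averaging operator to the jump operator.
For a tolerance $\Theta\ge1$ and at most $C_F$ interfaces per subdomain, the original bound
$2C_F^2\Theta$ is recovered for all coarse spaces and scalings admitted by Peng, Shu and Wang.
For the coarse space built from the parallel sum eigenvalue problems the proof gives $C_F^2\Theta$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The mortar method \cite{BMP1994} couples independently meshed subdomains through Lagrange multipliers
on their interfaces. The system for the multipliers is a sum of subdomain contributions, so it can be
preconditioned by Dohrmann's balancing domain decomposition by constraints (BDDC) \cite{D2003}.
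For strongly varying coefficients, Mandel and Soused\'{\i}k \cite{MS2007} proposed to compute the primal
constraints of BDDC from local eigenvalue problems. Eigenvalue problems based on the parallel sum
\cite{AD1969} are due to Pechstein and Dohrmann; see \cite{PD2017}, and also \cite{KRR2016,KCW2016}.
Peng, Shu and Wang \cite{PSW2017} applied them to mortar elements of arbitrary order. Their main result
\cite[Lemma 5.1 and Theorem 5.1]{PSW2017} is that the preconditioned operator $\hat G$ satisfies
\begin{align}\label{goal}
\kappa(\hat G)\le 2C_F^2\Theta,
\end{align}
where $\Theta\ge1$ is the tolerance and $C_F$ is the largest number of interfaces of a subdomain.

The shortest route to \eqref{goal} that we know in the literature is the algebraic one of
\cite{MS2007b,PD2017}. With $E_D$ denoting the averaging operator, it has three parts.
\begin{itemize}
\item[(i)] Two Cauchy--Schwarz arguments, one for each end of the spectrum, place the eigenvalues in
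$[1,\|E_D\|^2]$; see \cite[Lemma 4.1]{MS2007b}.
\item[(ii)] The operator $E_D$ is exchanged for the jump operator $I-E_D$. This uses Kato's identity for
the norms of complementary projections \cite{K1960,XZ2003}, or the spectral equivalence of BDDC and
FETI-DP \cite{MDT2005,LW2006,BS2007}. (The triangle inequality can be used instead, at the price of a larger constant.)
\item[(iii)] The jump operator is estimated interface by interface, using the extremal properties of
Schur complements and of parallel sums.
\end{itemize}
The proof in \cite{PSW2017} refers to earlier papers for the counterparts of (i) and (ii). It also
inverts the partially assembled operator explicitly, and it carries out (iii) in several families of
vector-valued function spaces.

In this paper, \eqref{goal} is proved under the hypotheses of \cite{PSW2017} without (i) and (ii).
To an eigenvalue $\lambda$ of $\hat G$ we attach a vector $z$, the difference between the unaveraged
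output of the preconditioner and a normalized eigenvector. Two substitutions and Pythagoras' theorem show that
\begin{align}\label{key}
\|z\|^2=\lambda-1,\qquad \|z-E_Dz\|^2=\lambda\|z\|^2 .
\end{align}
The first identity is the lower bound. The second gives the upper bound in one line of interface
estimates. Both extremal properties needed in (iii) come from expanding a single square. Only elementary
linear algebra is used, and no result on domain decomposition is quoted. For the coarse space that is
computed in \cite{PSW2017}, the proof gives $C_F^2\Theta$.

The simplification lies mainly in the direct derivation and use of \eqref{key}, which we have not found
in the literature. The other ingredients are known, and we reprove them. The one-equation form of the
preconditioner is from \cite{MS2007,MS2007b}. The interface estimate and its summation follow
\cite{PD2017,KRR2016,KCW2016,PSW2017}. The factor $2$ is saved by estimating the jump as a whole, as in
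\cite{PD2017}, and we do not claim this as new. The identities \eqref{key} also have close relatives.
They can be read as the correspondence between BDDC and FETI-DP eigenvectors \cite{MDT2005}, carried out
in a single plane, and reduction to a plane is how Xu and Zikatanov \cite{XZ2003} prove Kato's identity.
A matrix counterpart of the first identity, for a mass matrix preconditioner, is
\cite[Lemma 2.1]{KSW2026}. For Petrov--Galerkin methods, a direct argument that avoids Kato's identity
was given by Carstensen \cite{C2025}.

Section \ref{sec:2} recalls the multiplier system. Section \ref{sec:3} sets up the spaces and proves the
interface estimate, and Section \ref{sec:4} writes the algorithm as one equation. The bound is proved in
Section \ref{sec:5}. Section \ref{sec:6} tests the constant on a matrix example, and Section \ref{sec:7} concludes.

\section{Model problem and Schur complement system}\label{sec:2}

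Let $\Omega\subset\mathbb R^2$ be a bounded polygon and $f\in L^2(\Omega)$. We seek $\phi\in H_0^1(\Omega)$ with
\begin{align}\label{model}
\int_\Omega(\rho\nabla\phi\cdot\nabla\psi+\varepsilon\phi\psi)\,dx=\int_\Omega f\psi\,dx,
\qquad\forall\psi\in H_0^1(\Omega),
\end{align}
where $\rho\ge\rho_{\min}>0$ and $\varepsilon\ge0$ are bounded.

The domain is split into nonoverlapping polygons $\Omega_1,\dots,\Omega_N$, each with its own mesh and
Lagrange finite element space of degree $s\ge1$. The common edges $F_1,\dots,F_M$, $M\ge1$, are the
interfaces. Whenever $F_k$ is under discussion, $\Omega_i$ and $\Omega_j$, $i<j$, are the two subdomains
that share it. We set
\begin{align*}
\mathcal M_\nu=\{k:F_k\subset\partial\Omega_\nu\},\qquad C_F=\max_\nu|\mathcal M_\nu| .
\end{align*}
After a basis is fixed, the multiplier space on $F_k$ is $\mathbb R^{n_k}$. The global and local
multiplier spaces are
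\begin{align*}
\hat W=\bigoplus_{k=1}^M\mathbb R^{n_k},\qquad W^{(\nu)}=\bigoplus_{k\in\mathcal M_\nu}\mathbb R^{n_k}.
\end{align*}
We write $(\cdot,\cdot)$ for the Euclidean product of $\hat W$ and $R_\nu:\hat W\to W^{(\nu)}$ for the restriction.

Let $K_\nu$ and $f_\nu$ be the stiffness matrix and load vector of \eqref{model} on $\Omega_\nu$. Let
$B_\nu$ be the matrix of the coupling form $\sum_{k\in\mathcal M_\nu}\pm\int_{F_k}\psi\mu\,dS$, where the
plus sign belongs to $\Omega_i$ and the minus sign to $\Omega_j$. The mortar equations are
\begin{align*}
K_\nu\phi_\nu+B_\nu^TR_\nu\mu=f_\nu\quad(1\le\nu\le N),\qquad \sum_\nu R_\nu^TB_\nu\phi_\nu=0 .
\end{align*}
Eliminating the $\phi_\nu$ leaves a system for $\mu\in\hat W$ with the matrix
\begin{align}\label{schur}
\hat S=\sum_{\nu=1}^NR_\nu^TS^{(\nu)}R_\nu,\qquad S^{(\nu)}=B_\nu K_\nu^{-1}B_\nu^T .
\end{align}
Throughout, \emph{$K_\nu$ and $S^{(\nu)}$ are assumed to be symmetric positive definite (SPD)}.

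\begin{remark}\label{rem:setting}
This is the setting of \cite{PSW2017}. The matrices $K_\nu$ are assumed SPD in Remark 2.1 there, after
regularization if necessary. The Schur complements of $S^{(\nu)}$ onto the single interfaces are taken to
be SPD before (3.16) there. This forces $S^{(\nu)}$ to be SPD, since each block of a null vector of
$S^{(\nu)}$ is annihilated by the corresponding Schur complement.

In \cite{PSW2017}, a multiplier $x\in W^{(\nu)}$ is represented by the pair $(-K_\nu^{-1}B_\nu^Tx,\,x)$.
On two such pairs the local saddle point form equals $-x^TS^{(\nu)}y$. That paper uses the form as a
positive energy, so we read it with the opposite sign. This changes neither the local eigenvalue problems
nor the preconditioned operator.
\end{remark}

\section{Auxiliary spaces and space decomposition}\label{sec:3}

All vectors will lie in the product space $W=W^{(1)}\times\dots\times W^{(N)}$, with
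\begin{align*}
\ip{v}{w}=\sum_\nu(v^{(\nu)})^TS^{(\nu)}w^{(\nu)},\qquad \|v\|^2=\ip vv,\qquad \|x\|_\nu^2=x^TS^{(\nu)}x .
\end{align*}
The block of $v^{(\nu)}$ on $F_k$ is $v_k^{(\nu)}$, and the jump of $v$ is $[v]_k=v_k^{(i)}-v_k^{(j)}$.
A vector of $\mathbb R^{n_k}$ is extended by zero when it is used in $W^{(\nu)}$. Through
$u\mapsto(R_\nu u)_\nu$ we identify $\hat W$ with the vectors of $W$ that have no jumps. Then
\begin{align}\label{energy}
\ip uv=(\hat Su,v),\qquad\forall u,v\in\hat W .
\end{align}

On each $F_k$, choose scaling matrices with $D_k^{(i)}+D_k^{(j)}=I$, for instance the multiplicity or the
deluxe scaling. With the subscript $kk$ denoting the diagonal block of $F_k$, define
\begin{align*}
&Q_k=(D_k^{(j)})^TS^{(i)}_{kk}D_k^{(j)}+(D_k^{(i)})^TS^{(j)}_{kk}D_k^{(i)},\\
&(\bar S_k^{(\nu)})^{-1}=\big((S^{(\nu)})^{-1}\big)_{kk},\qquad
H_k^{-1}=(\bar S_k^{(i)})^{-1}+(\bar S_k^{(j)})^{-1}.
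\end{align*}
Thus $\bar S_k^{(\nu)}$ is the Schur complement of $S^{(\nu)}$ onto $F_k$, and $H_k$ is the parallel sum
of $\bar S_k^{(i)}$ and $\bar S_k^{(j)}$.

Fix $\Theta\ge1$ and split each multiplier space into a dual and a primal part,
$\mathbb R^{n_k}=\Delta_k\oplus\Pi_k$. We require that one of the following two conditions hold for all $k$.
\begin{itemize}
\item[(E)] The space $\Delta_k$ is spanned by eigenvectors of $Q_kx=\sigma H_kx$ with $\sigma\le\Theta$.
\item[(G)] For $\nu=i,j$ and all $x\in\Delta_k$, $q\in\Pi_k$, we have
$x^TQ_kx\le\Theta\,(x+q)^T\bar S_k^{(\nu)}(x+q)$.
\end{itemize}
Condition (G) is the general hypothesis \cite[(3.13)]{PSW2017}, which is used there from both sides of
each interface. Condition (E) covers the construction \cite[(3.17)--(3.19)]{PSW2017}. In both cases
$\Delta_k$ and $\Pi_k$ are the spans of the dual and primal columns of the transformation matrix. We put
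\begin{align*}
\theta=\Theta\ \text{ under (E)},\qquad \theta=2\Theta\ \text{ under (G)}.
\end{align*}

The dual space $\tilde W_\Delta$ consists of the $v\in W$ with all $v_k^{(\nu)}\in\Delta_k$. The primal
space $W_\Pi$ consists of the $u\in\hat W$ with all $u_k\in\Pi_k$. Their sum is the partially assembled space
\begin{align}\label{tildeW}
\tilde W=\tilde W_\Delta\oplus W_\Pi=\{v\in W:\ [v]_k\in\Delta_k\text{ for all }k\}\supset\hat W .
\end{align}

\begin{lemma}\label{lem:local}
Under (E) or (G), every $v\in\tilde W$ satisfies
\begin{align*}
[v]_k^TQ_k[v]_k\le\theta\big(\|v^{(i)}\|_i^2+\|v^{(j)}\|_j^2\big),\qquad k=1,\dots,M .
\end{align*}
\end{lemma}

\begin{proof}
For $y\in\mathbb R^{n_k}$ and $\nu=i,j$, expanding $\|v^{(\nu)}-(S^{(\nu)})^{-1}y\|_\nu^2\ge0$ gives
\begin{align}\label{square}
2y^Tv_k^{(\nu)}-y^T(\bar S_k^{(\nu)})^{-1}y\le\|v^{(\nu)}\|_\nu^2 .
\end{align}
Let $x=[v]_k\in\Delta_k$. Under (E), expansion in $H_k$-orthogonal eigenvectors gives
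$x^TQ_kx\le\Theta\,x^TH_kx$. Apply \eqref{square} with $y=H_kx$ for $\nu=i$ and with $y=-H_kx$ for
$\nu=j$. The two left-hand sides add up to $x^TH_kx$, which proves the claim.

Under (G), write $v_k^{(\nu)}=x_\nu+q$ with $x_\nu\in\Delta_k$ and $q\in\Pi_k$, so that $x=x_i-x_j$.
Condition (G) and \eqref{square} with $y=\bar S_k^{(\nu)}v_k^{(\nu)}$ give
$x_\nu^TQ_kx_\nu\le\Theta\|v^{(\nu)}\|_\nu^2$. Now use $x^TQ_kx\le2x_i^TQ_kx_i+2x_j^TQ_kx_j$.
\end{proof}

\section{Adaptive BDDC preconditioner}\label{sec:4}

The averaging operator $E_D:\tilde W\to\hat W$ is
\begin{align*}
(E_Dv)_k=\check D_k^{(i)}v_k^{(i)}+\check D_k^{(j)}v_k^{(j)} .
\end{align*}
The usual weights are $\check D_k^{(\nu)}=D_k^{(\nu)}$; this is \cite[(4.16)]{PSW2017}, written in the
original basis. As in \cite[(4.14)--(4.15)]{PSW2017}, we allow any weights with
\begin{align}\label{weights}
\check D_k^{(i)}+\check D_k^{(j)}=I,\qquad
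\|\check D_k^{(j)}x\|_i^2+\|\check D_k^{(i)}x\|_j^2\le x^TQ_kx,\quad\forall x\in\Delta_k .
\end{align}
In particular, $E_D$ is the identity on $\hat W$.

Let $P_\Delta$ be the $\ip\cdot\cdot$-orthogonal projection onto $\tilde W_\Delta$. In the present
notation, Algorithm 4.1 of \cite{PSW2017} reads as follows. Steps 1 and 3 consist of independent
subdomain problems.

\begin{algorithm}\label{alg}
For $g\in\hat W$, compute $M_{BDDC}^{-1}g$ in four steps.
\begin{description}
\item[Step 1.] Find $a\in\tilde W_\Delta$ with $\ip av=(g,E_Dv)$ for all $v\in\tilde W_\Delta$.
\item[Step 2.] Find $p\in W_\Pi$ with $\ip{p-P_\Delta p}{v-P_\Delta v}=(g,v)-\ip av$ for all $v\in W_\Pi$.
\item[Step 3.] Set $b=-P_\Delta p$.
\item[Step 4.] Set $M_{BDDC}^{-1}g=E_Da+p+E_Db$.
\end{description}
\end{algorithm}

The unaveraged output $w_g=a+p+b\in\tilde W$ satisfies
\begin{align}\label{onestep}
M_{BDDC}^{-1}g=E_Dw_g,\qquad \ip{w_g}{v}=(g,E_Dv),\quad\forall v\in\tilde W .
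\end{align}
The first equation is Step 4. For the second, note that $p+b=p-P_\Delta p$ is orthogonal to
$\tilde W_\Delta$. Hence the equation is Step 1 when $v\in\tilde W_\Delta$, and it is Step 2 when $v\in W_\Pi$.

By \eqref{onestep}, $(g',M_{BDDC}^{-1}g)=\ip{w_{g'}}{w_g}$, so $M_{BDDC}^{-1}$ is symmetric. Since
$\hat S$ is SPD, the preconditioned operator
\begin{align*}
\hat G=M_{BDDC}^{-1}\hat S
\end{align*}
has real eigenvalues. Its condition number is $\kappa(\hat G)=\lambda_{\max}(\hat G)/\lambda_{\min}(\hat G)$.

\section{Analysis of the condition number}\label{sec:5}

We first prove the identities \eqref{key}.

\begin{lemma}\label{lem:key}
Let $\hat Gu=\lambda u$ with $u\in\hat W$ and $\|u\|=1$. Then $z=w_{\hat Su}-u\in\tilde W$ satisfies
\begin{align*}
\|z\|^2=\lambda-1,\qquad \|z-E_Dz\|^2=\lambda\|z\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{energy}, the two equations \eqref{onestep} with $g=\hat Su$ say that
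\begin{align*}
E_Dz=(\lambda-1)u,\qquad \ip zv=\ip{u}{E_Dv-v},\quad\forall v\in\tilde W .
\end{align*}
Taking $v=u$ gives $\ip zu=0$. Taking $v=z$ then gives $\|z\|^2=\lambda-1$. By Pythagoras' theorem,
$\|z-E_Dz\|^2=(\lambda-1)+(\lambda-1)^2=\lambda\|z\|^2$.
\end{proof}

Combining this with Lemma \ref{lem:local} gives the main result.

\begin{theorem}\label{thm}
Let the matrices $S^{(\nu)}$ be SPD, let $\Theta\ge1$, and let the weights satisfy \eqref{weights}.
Under (G) or (E), all eigenvalues of $\hat G$ lie in $[1,C_F^2\theta]$. In particular,
\begin{align*}
\kappa(\hat G)\le2C_F^2\Theta\ \text{ under (G)},\qquad \kappa(\hat G)\le C_F^2\Theta\ \text{ under (E)}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\lambda$ and $z$ be as in Lemma \ref{lem:key}. Then $\lambda=1+\|z\|^2\ge1$.

The block of $z-E_Dz$ on $F_k$ is $\check D_k^{(j)}[z]_k$ in $\Omega_i$ and $-\check D_k^{(i)}[z]_k$ in
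$\Omega_j$. Each subdomain has at most $C_F$ blocks. The Cauchy--Schwarz inequality, \eqref{weights} and
Lemma \ref{lem:local} therefore give
\begin{align*}
\lambda\|z\|^2=\|z-E_Dz\|^2
&\le C_F\sum_{k=1}^M\big(\|\check D_k^{(j)}[z]_k\|_i^2+\|\check D_k^{(i)}[z]_k\|_j^2\big)\\
&\le C_F\theta\sum_{k=1}^M\big(\|z^{(i)}\|_i^2+\|z^{(j)}\|_j^2\big)\le C_F^2\theta\,\|z\|^2 .
\end{align*}
If $z\ne0$, divide by $\|z\|^2$. If $z=0$, then $\lambda=1\le C_F^2\theta$.
\end{proof}

The meshes, the polynomial degree and the coefficients enter only through the matrices $S^{(\nu)}$, and
the bounds do not depend on them.

\section{A matrix example}\label{sec:6}

This section is not needed for the proof. Theorem \ref{thm} holds for arbitrary SPD matrices $S^{(\nu)}$
and any pattern of interfaces, each shared by two subdomains. In that generality the factor $C_F^2$ under
(E) cannot be reduced. We do not claim that the matrices below arise from a discretization of \eqref{model}.

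\begin{example}
Let $d\ge2$ and $t>0$. Take $d$ black and $d$ white subdomains, with one interface for each black--white
pair, $n_k=1$, and all scalings and weights equal to $1/2$. Then $C_F=d$. Let
$L=I+t\mathbf 1\mathbf 1^T\in\mathbb R^{d\times d}$, where $\mathbf 1$ is the vector of ones. Set
$S^{(\nu)}=L$ on the black subdomains and $S^{(\nu)}=L^{-1}$ on the white ones.
\end{example}

Every diagonal entry of $L+L^{-1}$ equals $c=t+2-t/(1+dt)$. Hence $Q_k=c/4$ and $H_k=1/c$, and the local
eigenvalue $c^2/4$ is below $\Theta=(t+2)^2/4$. So (E) holds with no primal unknowns. Identifying
$\hat W$ with $\mathbb R^d\otimes\mathbb R^d$, we obtain
\begin{align*}
\hat G=\tfrac14(L^{-1}\otimes I+I\otimes L)(L\otimes I+I\otimes L^{-1})
=\tfrac14\big(2I+L\otimes L+L^{-1}\otimes L^{-1}\big).
\end{align*}
The eigenvalues of $L$ are $1$ and $r=1+dt$. Thus $\lambda_{\min}(\hat G)=1$ and
\begin{align*}
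\frac{\kappa(\hat G)}{\Theta}=\frac{(r+r^{-1})^2}{(t+2)^2}\longrightarrow d^2=C_F^2\qquad\text{as }t\to\infty .
\end{align*}

\section{Conclusions}\label{sec:7}

Under the hypotheses of Peng, Shu and Wang, their bound $2C_F^2\Theta$ follows from an elementary
estimate on each interface and two exact identities for each eigenvector. The identities give both ends
of the spectrum, so the abstract eigenvalue lemma, Kato's identity and the comparison with FETI-DP are
not needed. For the eigenvector coarse space the proof gives $C_F^2\Theta$. The factor $C_F^2$ is best
possible for general SPD local matrices and interface patterns. We have not determined whether it is best
possible for mortar discretizations of \eqref{model}.

\end{document}
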